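# Iterated extremum estimators beyond contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many structural models are estimated by repeatedly maximizing a simple criterion $Q_T[\cdot,\lambda(\theta^1)]$ in which a costly nuisance function is frozen at the last estimate. Patilea and Renault (1997) proved asymptotic normality for a Euclidean parameter, assuming that the limit updating map is a contraction and that the iterations have settled to within $o_p(T^{-1/2})$. We remove both assumptions, allow a parameter in a Banach space, and determine the number of maximizations required. Let $\kappa$ be the polynomial convergence factor of the spectrum of the linearized updating map; $\kappa<1$ exactly when this spectrum does not separate 1 from infinity. A single derivative-free procedure is root-$T$ equivalent to the sample fixed point after $c\log T$ maximizations, for any $c>1/(2\log(1/\kappa))$. This constant is optimal for every operator on a Hilbert space, even among procedures that know the operator up to a rotation. When $\kappa=1$, no prescribed number of maximizations suffices. In finite dimension every $c>0$ works, and $o(\log T)$ maximizations do not. We also settle a question left open by Patilea and Renault: their estimator with one maximization per new observation has the same limit distribution as the fully iterated one.

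Keywords: iterative procedures, $M$-estimators, latent backfitting, extrapolation, spectrum, lower bounds

## 1 Introduction

Patilea and Renault (1997), PR hereafter, building on Renault and Touzi (1996), compare two ways of using a criterion $Q_T[\theta,\lambda(\theta)]$ that is easy to maximize in its first argument only. Both freeze $\lambda$ at the current estimate and then maximize. The iterative estimator repeats this step $p(T)$ times on the full sample. The recursive estimator performs it once whenever an observation arrives.

PR's Proposition 5.1 gives the normal limit of the iterative estimator. It requires a Euclidean parameter, a contracting limit map, and a difference of order $o_p(T^{-1/2})$ between the last two iterates. For the recursive estimator PR prove consistency. They leave its limit distribution open and expect it to be more dispersed.

A location model shows that contraction is unrelated to statistical difficulty. Let the latent variables $Y_t^*$ be i.i.d. $N(\theta^0,1)$, and suppose that we observe $Y_t=Y_t^*-a\theta^0$ with $a\ne1$. Imputing the latent data from a guess $\theta^1$ and averaging gives the update $\bar Y_T+a\theta^1$. Its fixed point has variance $(1-a)^{-2}/T$. At $a=-2$ this is one ninth of the variance of the latent sample mean, yet the iteration diverges.

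We ask what should replace contraction, and how many maximizations are needed. Both answers depend on one number $\kappa(A)\in[0,1]$, determined by the spectrum of the derivative $A$ of the limit map.

- If $\kappa(A)<1$, PR's conclusion is reached with $c\log T$ maximizations for any $c>1/(2\log(1/\kappa(A)))$. The procedure uses no derivative, no consistent starting value and no knowledge of $A$. The parameter may be infinite-dimensional and the criterion nonsmooth (Proposition 4.1).
- For every operator on a Hilbert space, neither the condition nor the constant can be improved (Proposition 5.1). Thus invertibility of $I-A$, which suffices in finite dimension, does not suffice in general.
- In PR's own setting any positive multiple of $\log T$ is enough, and no budget $o(\log T)$ is (Corollary 4.2 and Proposition 5.2).
- PR's recursive estimator loses nothing to first order. It differs from the sample fixed point by $O_p(1/T)$, and we find the limit law of this difference (Proposition 6.1 and Corollary 6.2).

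Contraction remains the basis of Pastorello, Patilea and Renault (2003). It is also the basis of Dominitz and Sherman (2005), who use a logarithmic number of iterations and treat a semiparametric model. Kasahara and Shimotsu (2012) and Aguirregabiria and Marcoux (2021) modify pseudo-likelihood iterations so that they can converge without it. Fan, Pastorello and Renault (2015) and Dearing and Blevins (2025) use additional derivatives to gain efficiency, which is not our aim.

The closest statistical result is that of Forneron (2023). He obtains global convergence for nonsmooth, finite-dimensional moment problems by combining smoothed Gauss–Newton steps with a search along a dense sequence, a search that we borrow. So dispensing with contraction in finite dimension is not new in itself. Our contribution is the exact condition in arbitrary dimension, the exact leading-order cost, and one procedure that attains it. The relevant work in numerical analysis is discussed where it is used.

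Section 2 sets out the assumptions and section 3 defines the procedure. Section 4 gives its asymptotic distribution and section 5 the matching lower bounds. Section 6 treats the recursive estimator, and section 7 contains examples. Proofs are collected in the appendix.

## 2 The general framework and the spectral condition

Let $\Theta$ be a closed separable subset of a real Banach space $\mathbb B$, and let $\theta^0\in\Theta$ be the true value. Abbreviate $Q_T[\theta,\lambda(\theta^1)]$ to $Q_T(\theta,\theta^1)$. Let
$$F_T(\theta^1)\in\arg\max_{\theta\in\Theta}Q_T(\theta,\theta^1)$$
be any selection of maximizers, and let $F:\Theta\to\Theta$ be its population counterpart. In PR's notation $F_T=\overline\theta_T(\lambda(\cdot))$ and $F=\overline\theta(\theta^0,\lambda(\cdot))$. One evaluation of $F_T$ is called a *step*. Where measurability is in doubt, convergence is understood in outer probability.

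**Assumption 2.1** *We have $\sup_\Theta\|F_T-F\|\to0$ in probability and $F(\theta^0)=\theta^0$. For every $\delta>0$,*
$$\inf\{\|F(\theta)-\theta\|:\ \theta\in\Theta,\ \|\theta-\theta^0\|\ge\delta\}>0 .$$

**Assumption 2.2** *There are a bounded linear operator $A$, with $I-A$ invertible, and $\Theta$-valued variables $\theta_T^*$ tending to $\theta^0$ in probability, with the following property. For every $\eta>0$, the event $\mathcal E_T(\eta,\delta)$ that*
$$\|F_T(\theta)-\theta_T^*-A(\theta-\theta_T^*)\|\le\eta\big(\|\theta-\theta_T^*\|+T^{-1/2}\big)\tag{2.1}$$
*for all $\theta\in\Theta$ with $\|\theta-\theta^0\|\le\delta$ satisfies $\lim_{\delta\to0}\liminf_T\mathbb P(\mathcal E_T(\eta,\delta))=1$.*

The target $\theta_T^*$ is the sample fixed point, or an approximation to it. No convergence rate is imposed on it, and $F_T$ need not be continuous.

For example, suppose that $\theta^0$ is interior and that $F$ has Fréchet derivative $A$ there, with $I-A$ invertible. Suppose also that $Z_T=F_T(\theta^0)-\theta^0$ is $O_p(T^{-1/2})$ and that $\sqrt T(F_T-F)$ is stochastically equicontinuous at $\theta^0$. Then Assumption 2.2 holds with $\theta_T^*=\theta^0+(I-A)^{-1}Z_T$, replaced by $\theta^0$ when it falls outside $\Theta$. Indeed, the vector on the left of (2.1) is
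$$[F(\theta)-\theta^0-A(\theta-\theta^0)]+[(F_T-F)(\theta)-Z_T].$$

PR's setting is covered by the following assumption.

**Assumption 2.3** *The set $\Theta\subset\mathbb R^d$ is compact and $\theta^0$ is interior.*

*i) $Q_T$ converges in probability, uniformly on $\Theta\times\Theta$, to a continuous $Q_\infty$. Each $Q_\infty(\cdot,\theta^1)$ has a unique maximizer $F(\theta^1)$, and $\theta^0$ is the only fixed point of $F$.*

*ii) On a fixed neighborhood of $(\theta^0,\theta^0)$ the score $s_T=\partial Q_T/\partial\theta$ is continuously differentiable. There, $-(\partial s_T/\partial\theta')(\theta,\theta^1)$ and $(\partial s_T/\partial\theta^{1\prime})(\theta^1,\theta^1)$ converge uniformly in probability to continuous limits, whose values at the true parameter are $\Sigma$ and $H$. Both $\Sigma$ and $\Sigma-H$ are nonsingular.*

*iii) $\sqrt T\,s_T(\theta^0,\theta^0)\xrightarrow{d}N(0,B)$.*

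As in PR, $A=\Sigma^{-1}H$ is the Jacobian of $F$ at $\theta^0$. Their contraction hypothesis, in any norm, implies both the uniqueness of the fixed point and the nonsingularity of $\Sigma-H$. We keep only these two consequences.

**Lemma 2.1** *Assumption 2.3 implies Assumptions 2.1 and 2.2 with $A=\Sigma^{-1}H$. With probability tending to one $\theta_T^*$ is a fixed point of $F_T$, and*
$$\sqrt T(\theta_T^*-\theta^0)\xrightarrow{d}N(0,V),\qquad V=(I-A)^{-1}\Sigma^{-1}B\,\Sigma^{-1}(I-A')^{-1}.\tag{2.2}$$

**Proof** In the appendix.

The matrix $V$ is the variance in PR's Proposition 5.1.

Let $\sigma(A)$ be the complex spectrum of $A$ and $\rho(A)$ its spectral radius. Let $\mathcal P_m$ be the set of real polynomials $q$ of degree at most $m$ with $q(1)=1$. Define
$$\kappa(A)=\inf_{m\ge1}\ \inf_{q\in\mathcal P_m}\ \max_{z\in\sigma(A)}|q(z)|^{1/m},\qquad c^*(A)=\frac1{2\log(1/\kappa(A))},$$
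with $c^*(A)=0$ if $\kappa(A)=0$. The number $\kappa(A)$ is the classical convergence factor of polynomial methods for linear equations; see Nevanlinna (1993) and Driscoll, Toh and Trefethen (1998). The following facts about it are standard. We write $|q|_1$ for the sum of the absolute values of the coefficients of $q$.

**Lemma 2.2** *Let $I-A$ be invertible and $\beta>0$.*

*i) $\kappa(A)\le\min\{1,\rho(A)\}$.*

*ii) $\kappa(A)<1$ if and only if 1 lies in the unbounded component of $\mathbb C\setminus\sigma(A)$.*

*iii) If some $q\in\mathcal P_m$ satisfies $|q|\le\beta^m$ at all but finitely many points of $\sigma(A)$, then $\kappa(A)\le\beta$. In particular, $\kappa(A)=0$ when $A$ is compact.*

*iv) If $\beta>\kappa(A)$, there are $q_m\in\mathcal P_m$ with $\|q_m(A)\|=o(\beta^m)$ and, for large $m$, $|q_m|_1\le m^m$.*

**Proof** In the appendix.

## 3 Iterative $M$-estimation with extrapolation

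Fix a dense sequence $z_1,z_2,\dots$ in $\Theta$. Fix also a map $\Pi:\mathbb B\to\Theta$ with $\|\Pi y-y\|\le2\operatorname{dist}(y,\Theta)$. The residual at $\theta$ is
$$R_T(\theta)=\|F_T(\theta)-\theta\|.$$

A *cycle of order $m$* starts from a point $x$ at which $F_T(x)$ is known and $R_T(x)>0$. It runs PR's iteration, $x_0=x$ and $x_{i+1}=F_T(x_i)$ for $0\le i\le m$. It then solves the finite-dimensional convex problem
$$\hat c\in\arg\min\Big\{\Big\|\sum_{i=0}^mc_i(x_{i+1}-x_i)\Big\|:\ \sum_{i=0}^m c_i=1,\ \sum_{i=0}^m|c_i|\le m^m\Big\}.\tag{3.1}$$
Finally it evaluates $F_T$ at $y=\Pi(\sum_i\hat c_ix_i)$. The cycle costs $m+1$ steps, and its *rate* is
$$\min\{1,R_T(y)/R_T(x)\}^{1/(m+1)}.$$

Extrapolation by minimizing a combination of residuals goes back to Anderson (1965). Barré, Taylor and d'Aspremont (2020) study it under an $\ell^1$ constraint. Gutknecht, Niethammer and Varga (1986) obtain local convergence of polynomial methods for nonlinear equations when a set containing the spectrum is given.

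In our problem the spectrum is unknown, and the remainder in (2.1) has no specified rate. A small order may be too slow, while a large one may amplify the remainder. We therefore let the orders compete, judging each by its worst performance so far.

Given a budget of $p(T)\ge1$ steps, put $n=\lfloor p(T)^{1/3}\rfloor$.

1. Evaluate $F_T$ at $z_1,\dots,z_n$, and let $x$ be the point with the smallest residual. Set $\gamma_1=\dots=\gamma_n=0$.
2. Select an order $m\le n$ with the smallest $\gamma_m$. Stop if $R_T(x)=0$ or if fewer than $m+1$ steps remain.
3. Run a cycle of order $m$ from $x$. Replace $\gamma_m$ by the larger of $\gamma_m$ and the rate of the cycle. Replace $x$ by $y$ if $R_T(y)<R_T(x)$. Return to 2.

The final value of $x$ is the estimator $\theta_T^E$.

## 4 The asymptotic distribution of the iterative estimator

**Proposition 4.1** *Let Assumptions 2.1 and 2.2 hold, with $\kappa(A)<1$. If*
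$$\liminf_{T\to\infty}\frac{p(T)}{\log T}>c^*(A),\tag{4.1}$$
*then $\sqrt T\,R_T(\theta_T^E)\to0$ and $\sqrt T\,\|\theta_T^E-\theta_T^*\|\to0$ in probability.*

**Proof** In the appendix.

The first conclusion is the stopping condition that PR assume. The second transfers to $\theta_T^E$ any root-$T$ limit theorem for $\theta_T^*$, or for a bounded linear functional of it. This includes the Euclidean component of a semiparametric model. Lemmas 2.1 and 2.2 iii) give the finite-dimensional case at once.

**Corollary 4.2** *Under Assumption 2.3, if $\liminf_Tp(T)/\log T>0$, then*
$$\sqrt T(\theta_T^E-\theta^0)\xrightarrow{d}N(0,V).$$

If $F$ is a contraction with constant $k$ and $\theta^0$ is interior, then $\kappa(A)\le k$. The threshold in (4.1) therefore never exceeds the usual contraction bound of $\log T/(2\log(1/k))$ steps. A budget with $p(T)/\log T\to\infty$ satisfies (4.1) in every model with $\kappa(A)<1$.

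These statements are asymptotic for a fixed model. The initial search may need many points before it comes near $\theta^0$, and we make no finite-sample claim.

## 5 The minimal number of iterations

The lower bounds already hold in the location model
$$Y_t^*=\theta^0+\xi_t,\qquad Y_t=Y_t^*-\lambda(\theta^0),\qquad Q_T[\theta,\lambda]=-\frac1{2T}\sum_{t=1}^T\|Y_t+\lambda-\theta\|^2,\tag{5.1}$$
where the $\xi_t$ are i.i.d. and centered.

A *procedure with budget $p(T)$* sees the whole sample and an independent random seed. It learns about $\lambda$ only by evaluating it at $p(T)$ or fewer adaptively chosen points, called queries. It then returns an estimate $\tilde\theta_T$. Its rules are measurable and may depend on $T$, and all other computation is free. A step needs one evaluation of $\lambda$, so this class contains every method built from $p(T)$ simple maximizations, on the full sample or on subsamples.

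First let $\Theta=\mathbb H$ be an infinite-dimensional separable real Hilbert space. Let $\lambda(\theta)=A\theta$ with $I-A$ invertible, and let $\xi_t$ be bounded. Then $F_T(\theta)=\bar Y_T+A\theta$. Assumptions 2.1 and 2.2 hold, and $\theta_T^*=(I-A)^{-1}\bar Y_T$ is root-$T$ asymptotically Gaussian.

**Proposition 5.1** *Let $A_0$ be any bounded operator on $\mathbb H$ with $I-A_0$ invertible. Fix a bounded centered law for $\xi_t$ with countably many values. Fix a procedure with budget $p(T)$ whose seed takes countably many values. In each case below there are an orthogonal operator $U$ and a value $\theta^0$ such that the conclusion holds in model (5.1) with $\lambda(\theta)=UA_0U^{-1}\theta$.*

*i) If $0<\kappa(A_0)<1$ and $\limsup_Tp(T)/\log T<c^*(A_0)$, then $\sqrt T\|\tilde\theta_T-\theta^0\|\to\infty$ almost surely.*

*ii) If $\kappa(A_0)=1$, the finite numbers $p(T)$ are arbitrary, and $\delta_T\to0$ is any given positive sequence, then $\|\tilde\theta_T-\theta^0\|/\delta_T\to\infty$ almost surely.*

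**Proof** In the appendix.

Rotation does not change $\kappa$. Hence, on the rotations of a given $A_0$, a root-$T$ consistent procedure with a prescribed budget exists if and only if $\sigma(A_0)$ does not separate 1 from infinity. When it exists, $c^*(A_0)$ is the exact leading constant. We do not decide the boundary case $p(T)/\log T\to c^*(A_0)>0$. Procedures with access to the adjoint of $A$ are outside the class considered.

The device of choosing a rotation in response to the queries is classical; see Nemirovsky (1992). For finite linear systems, Dereziński, Epperly and Meyer (2026) show that good conditioning does not guarantee fast solution without the transpose. Chen, Epperly, Mahoney, Meyer and Urschel (2026) bound the worst-case number of matrix–vector products from below by polynomial approximation on an arbitrary compact spectral set. These two papers allow arbitrary randomization, and they construct a hard normal matrix for the problem size or accuracy at hand. Proposition 5.1 restricts the seed, but it applies to every prescribed operator, normal or not, and a single model is hard at all large sample sizes.

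Finite-dimensional models have $\kappa(A)=0$. There the order $\log T$ in Corollary 4.2 cannot be lowered, even under contraction.

**Proposition 5.2** *In model (5.1), let $\Theta=[-1,1]$ and $\xi_t\sim N(0,1)$. Consider any procedure, with any seed, whose budget is $p(T)=o(\log T)$. There are a continuously differentiable $\lambda$ and a value $\theta^0$ such that Assumption 2.3 holds, $F$ is a contraction with constant $1/2$, and, along a subsequence,*
$$T^\gamma|\tilde\theta_T-\theta^0|\to\infty\quad\text{in probability, for every }\gamma>0 .$$

**Proof** In the appendix.

This result concerns the smoothness that PR assume. It does not rule out faster methods when the derivatives are, for instance, Lipschitz.

## 6 The asymptotic distribution of the recursive estimator

We return to PR's unmodified recursion, their equation (3.3):
$$\hat\theta_{t+1}=F_t(\hat\theta_t).$$
The starting value is arbitrary, and the estimator based on $T$ observations is $\hat\theta_{T+1}$.

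**Assumption 6.1** *i) $F$ is uniformly continuous, its iterates $F^n$ converge to $\theta^0$ uniformly on $\Theta$, and $\rho(A)<1$.*

*ii) There are $\nu\in\{1/2,1\}$ and a stationary sequence $(\psi_t,h_t)_{t\in\mathbb Z}$ in $\mathbb B\times\mathbb R_+$, with $E(\|\psi_0\|+h_0)<\infty$, such that the following hold almost surely. First, $\sup_\Theta\|F_t-F\|\to0$. Second, for every sequence $x_t\to\theta^0$ in $\Theta$,*
$$F_t(x_t)-\theta_t^*-A(x_t-\theta_t^*)=o(\|x_t-\theta_t^*\|+t^{-\nu}).\tag{6.1}$$
*Third,*
$$t^\nu(\theta_t^*-\theta_{t-1}^*)=\psi_t+o(h_t).\tag{6.2}$$

Part i) holds when $F$ is a contraction of a bounded set $\Theta$ and $\theta^0$ is interior.

**Proposition 6.1** *Under Assumption 6.1, $\hat\theta_T\to\theta^0$ almost surely and*
$$T^\nu(\hat\theta_{T+1}-\theta_T^*)=-\sum_{j\ge0}A^{j+1}\psi_{T-j}+o_p(1).$$

**Proof** In the appendix.

The choice $\nu=1/2$, $\psi_t=0$, $h_t=1$ gives root-$T$ equivalence in any Banach space. Smooth sample averages satisfy the assumption with $\nu=1$.

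**Corollary 6.2** *Let Assumptions 2.3 and 6.1 i) hold, with $Q_T(\theta,\theta^1)=T^{-1}\sum_{t\le T}\ell(w_t,\theta,\theta^1)$ and $(w_t)_{t\in\mathbb Z}$ stationary and ergodic. Suppose that $\ell$ is continuous in the parameters and bounded in absolute value by an integrable $h(w_t)$. Suppose that, on a fixed neighborhood of $(\theta^0,\theta^0)$, $\partial\ell/\partial\theta$ is continuously differentiable and is bounded, with its first derivatives, by $h(w_t)$. Put $\varphi(w,\theta)=(\partial\ell/\partial\theta)(w,\theta,\theta^1)|_{\theta^1=\theta}$. Then*
$$\sqrt T(\hat\theta_{T+1}-\theta^0)\xrightarrow{d}N(0,V),$$
$$T(\hat\theta_{T+1}-\theta_T^*)\xrightarrow{d}-\sum_{j\ge0}A^{j+1}(\Sigma-H)^{-1}\varphi(w_{-j},\theta^0).$$

**Proof** In the appendix.

This confirms the rate that PR expected, and shows that the loss of precision they anticipated does not occur to first order. If the scores are square-integrable martingale differences with variance $B$, the second limit has variance $\sum_{j\ge1}A^jV(A')^j$. The order $1/T$ is then exact whenever $A\ne0$ and $B$ is positive definite.

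Viewing an on-line estimator as tracking a moving batch solution is also the approach of Li and Song (2026). They obtain local tracking bounds and a transfer of the batch central limit theorem, for independent data and criteria that depend on a finite-dimensional running mean. Corollary 6.2 is global, allows dependence, needs no such summary statistic, and identifies the law of the tracking error.

## 7 Examples: models with latent variables

**Example 1** (*The cost of recursion*) Take the scalar model of the introduction with $\Theta=\mathbb R$. Proposition 4.1 applies for every $a\ne1$. When $|a|<1$,
$$\hat\theta_{T+1}-\theta^0=\sum_{j<T}a^j\bar\xi_{T-j}+a^T(\hat\theta_1-\theta^0).$$
Since $\operatorname{Cov}(\bar\xi_{T-j},\bar\xi_{T-l})=1/(T-\min(j,l))$, a fixed starting value gives
$$\operatorname{Var}(\hat\theta_{T+1})=\frac1{(1-a)^2T}\Big(1+\frac{a^2}{(1-a^2)T}+O(T^{-2})\Big).$$
In PR's Example 1, where $a=1/2$, recursion costs the equivalent of one third of an observation. $\diamondsuit$

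**Example 2** (*A functional parameter*) In model (5.1), let $\mathbb H=L^2[0,1]$. Let $A$ be multiplication by a bounded real function with essential range $S$, plus a compact operator, and assume that $I-A$ is invertible. The spectrum of $A$ contains $S$ and has finitely many points outside each neighborhood of $S$. By Lemma 2.2, $\kappa(A)$ depends only on $S$ and is smaller than one.

Chebyshev polynomials give explicit values. For $S=[0,0.99]$ we have $\kappa=9/11$ and $c^*\approx2.5$, whereas a contraction constant of $0.99$ calls for about $50\log T$ steps. For $S=[-3,0]\cup[2,5]$ the plain iteration is unstable, while $\kappa=\sqrt{3/5}$ and $c^*\approx1.96$. $\diamondsuit$

**Example 3** (*An encircling spectrum*) Let $A_0$ be $a$ times the bilateral shift on $\ell^2(\mathbb Z)$, so that its spectrum is the circle of radius $a>0$. For $a<1$ we have $\kappa(A_0)=a$, and the contraction bound is optimal. For $a=2$ the problem is well conditioned, since $\|I-A_0\|\le3$ and $\|(I-A_0)^{-1}\|\le1$. Nevertheless $\kappa(A_0)=1$. No prescribed budget then guarantees any rate of convergence over the rotations of $A_0$. $\diamondsuit$

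## Appendix

### Proof of Lemma 2.1

Compactness and uniqueness of the maximizer make $F$ continuous. For $\varepsilon>0$, the continuous function $Q_\infty(F(\theta^1),\theta^1)-Q_\infty(\theta,\theta^1)$ is bounded away from zero on the compact set where $\|\theta-F(\theta^1)\|\ge\varepsilon$. Uniform convergence of $Q_T$ therefore gives uniform convergence of $F_T$. The rest of Assumption 2.1 follows from compactness and the uniqueness of the fixed point.

Put $M_T(\theta)=s_T(\theta,\theta)$ and $G=\Sigma-H$. Given $\eta'>0$, there is a closed ball around $\theta^0$, inside the interior of $\Theta$, such that with probability tending to one
$$\|\partial M_T/\partial\theta'+G\|\le\eta',\qquad\|\partial s_T/\partial\theta'+\Sigma\|\le\eta'$$
for all arguments in the ball.

Fix first a small $\eta'$. Since $M_T(\theta^0)\to0$, with probability tending to one the map $\theta\mapsto\theta+G^{-1}M_T(\theta)$ sends the ball into itself and has Lipschitz constant at most $1/2$. Let $\theta_T^*$ be its fixed point, and set $\theta_T^*=\theta^0$ off this event. On the event, $M_T(\theta_T^*)=0$ and $\|\theta_T^*-\theta^0\|\le2\|G^{-1}M_T(\theta^0)\|$. The mean value formula gives
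$$\sqrt T(\theta_T^*-\theta^0)=G^{-1}\sqrt T\,M_T(\theta^0)+o_p(1).$$
This proves (2.2), because $G=\Sigma(I-A)$.

Now let $\eta'$ be arbitrarily small. With probability tending to one, the corresponding ball contains $\theta_T^*$, and it contains $F_T(\theta)$ for all $\theta$ in a smaller ball. For these $\theta$ we have $s_T(F_T(\theta),\theta)=0$. Integrating derivatives along segments gives
$$M_T(\theta)=\Sigma_T\,(F_T(\theta)-\theta),\qquad M_T(\theta)=-G_T\,(\theta-\theta_T^*),\tag{A.1}$$
where the matrices $\Sigma_T$ and $G_T$ depend on $\theta$ and are within $\eta'$ of $\Sigma$ and $G$. Hence
$$F_T(\theta)-\theta_T^*=(I-\Sigma_T^{-1}G_T)(\theta-\theta_T^*).\tag{A.2}$$
Since $I-\Sigma^{-1}G=A$, this proves (2.1), even without the term $T^{-1/2}$. It also gives $F_T(\theta_T^*)=\theta_T^*$. ■

### Proof of Lemma 2.2

i) Take $q=1$ and $q(z)=z$.

ii) If 1 lies in a bounded component, the maximum principle gives $\max_{\sigma(A)}|q|\ge|q(1)|=1$. Otherwise, let $\hat\sigma$ be the union of $\sigma(A)$ and the bounded components of its complement. The compact set $\hat\sigma\cup\{1\}$ has connected complement, and $1\notin\hat\sigma$. Runge's theorem gives a complex polynomial $f$ with $f(1)=1$ and $|f|\le1/2$ on $\sigma(A)$. The spectrum is symmetric under conjugation, so the real polynomial $\frac12\big(f(z)+\overline{f(\bar z)}\big)$ has the same two properties.

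iii) Choose a real polynomial $r$ with $r(1)=1$ that vanishes at the exceptional points. Then $rq^j\in\mathcal P_{mj+\deg r}$, and $|rq^j|\le C\beta^{mj}$ on $\sigma(A)$. Let $j\to\infty$. For compact $A$, apply this with $q(z)=z$ and any $\beta>0$.

iv) Take $\kappa(A)<\beta_1<\beta$ and $q\in\mathcal P_l$ with $\max_{\sigma(A)}|q|<\beta_1^l$. The spectral mapping theorem and the spectral radius formula give $\|q(A)^j\|\le C\beta_1^{lj}$. Put $q_m=q^{\lfloor m/l\rfloor}$. Then $\|q_m(A)\|=O(\beta_1^m)$ and $|q_m|_1\le|q|_1^m$. ■

### Proof of Proposition 4.1

Write $J=I-A$, $\chi=\|J\|\|J^{-1}\|$, $\tau=T^{-1/2}$ and $e(\theta)=\theta-\theta_T^*$. We always take $\eta\le\min\{1,1/(2\|J^{-1}\|)\}$. On $\mathcal E_T(\eta,\delta)$, for $\theta\in\Theta$ within $\delta$ of $\theta^0$, the vector $F_T(\theta)-\theta$ differs from $-Je(\theta)$ by at most $\eta(\|e(\theta)\|+\tau)$. Therefore
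$$R_T(\theta)\le2\|J\|\,\|e(\theta)\|+\eta\tau,\qquad\|e(\theta)\|\le2\|J^{-1}\|\,(R_T(\theta)+\eta\tau).\tag{A.3}$$

*Localization.* Let $R_T^0=\min_{i\le n}R_T(z_i)$. Since $n\to\infty$, for any $\delta>0$ the initial search eventually includes a point within $\delta$ of $\theta^0$. By (A.3), $R_T^0\le2\|J\|\delta+o_p(1)$ on $\mathcal E_T(\eta,\delta)$. Letting $\delta\to0$ shows that $R_T^0=o_p(1)$.

Every current point $x$ of the procedure satisfies $R_T(x)\le R_T^0$, and so
$$\|F(x)-x\|\le R_T^0+\sup_\Theta\|F_T-F\|.$$
By Assumption 2.1, the largest distance from a current point to $\theta^0$ is $o_p(1)$.

*One good order.* By (4.1), choose $\beta\in(\kappa(A),1)$ such that
$$\liminf_T\frac{p(T)}{\log T}>\frac1{2\log(1/\beta)}.\tag{A.4}$$
By Lemma 2.2 iv), fix $m$ and $q\in\mathcal P_m$ with
$$|q|_1\le m^m,\qquad 12\chi^2\|q(A)\|\le\beta^{m+1}/2 .$$
Below, $C$ denotes constants that depend only on $A$, $m$ and $q$.

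Work on $\mathcal E_T(\eta,\delta)$, and consider a cycle of order $m$ from any current point $x$. Put $e_i=e(x_i)$ and $s=\|e_0\|+\tau$. As long as $x_i$ is within $\delta$ of $\theta^0$, (2.1) gives
$$\|e_{i+1}\|+\tau\le(\|A\|+2)(\|e_i\|+\tau).$$
By the localization, $s=o_p(1)$ uniformly over current points. So, outside an event of vanishing probability, all the $x_i$ of all such cycles lie within $\delta$ of $\theta^0$. Induction in (2.1) then gives
$$\|e_i-A^ie_0\|\le C\eta s,\qquad0\le i\le m+1.$$
For $c$ feasible in (3.1), put $q_c(z)=\sum_ic_iz^i$. It follows that
$$\Big\|\sum_ic_ix_i-\theta_T^*-q_c(A)e_0\Big\|\le C\eta s,\qquad\Big\|\sum_ic_i(x_{i+1}-x_i)+Jq_c(A)e_0\Big\|\le C\eta s.$$
The coefficients of $q$ are feasible. Comparing them with $\hat c$ by means of the second bound gives
$$\|q_{\hat c}(A)e_0\|\le\chi\|q(A)\|\,\|e_0\|+C\eta s.$$
Since $\theta_T^*\in\Theta$, the map $\Pi$ multiplies the distance to $\theta_T^*$ by at most three. Hence
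$$\|e(y)\|\le3\chi\|q(A)\|\,\|e_0\|+C\eta s.$$
In particular $y$ is also within $\delta$ of $\theta^0$, outside an event of vanishing probability. Applying (A.3) at $y$ and at $x$,
$$R_T(y)\le12\chi^2\|q(A)\|\,R_T(x)+C\eta\,(R_T(x)+\tau).$$

Given $\varepsilon>0$, choose $\eta\le\varepsilon$ with $C\eta(1+1/\varepsilon)\le\beta^{m+1}/2$. Then choose $\delta$ with $\liminf_T\mathbb P(\mathcal E_T(\eta,\delta))\ge1-\varepsilon$. We have shown that, on an event of probability at least $1-\varepsilon-o(1)$, we have $R_T^0\le1$ and every cycle of order $m$ started with $R_T(x)\ge\varepsilon\tau$ has rate at most $\beta$.

*Counting the steps.* On this event, with $T$ so large that $n\ge m$, suppose that the final residual exceeds $\varepsilon\tau$. Current residuals never increase, so $\gamma_m\le\beta$ throughout. An order that once shows a rate above $\beta$ is therefore never selected again.

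Cycles with rate above $\beta$ thus use at most $n(n+1)$ steps. The initial search uses $n$ steps, and at most $n$ are left unused. All other steps belong to cycles with rate at most $\beta$. Hence
$$R_T(\theta_T^E)\le\beta^{\,p(T)-n(n+3)}.$$
Since $n(n+3)=o(p(T))$, the right-hand side is $o(\tau)$ by (A.4). This is a contradiction for large $T$.

So, with probability at least $1-\varepsilon-o(1)$, we have $R_T(\theta_T^E)\le\varepsilon\tau$ and, by (A.3), $\|\theta_T^E-\theta_T^*\|\le4\|J^{-1}\|\varepsilon\tau$. As $\varepsilon$ is arbitrary, both conclusions follow. ■

### Proof of Proposition 5.1

Write $\kappa=\kappa(A_0)>0$ and $K_k(u)=\operatorname{span}\{u,A_0u,\dots,A_0^ku\}$. For a finite-dimensional $L$, the condition $K_k(u)\perp L$ restricts $u$ to a closed subspace of finite codimension.

We first find vectors on which no polynomial of a given degree performs well. The construction is in the spirit of Müller (1992), and the convexity argument is the usual one for joint essential numerical ranges (see Li and Poon, 2009). We use two standard results.

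- If $B_1$ is bounded and $B_2$ has finite rank, then for every $r>\|B_1\|$ the spectrum of $B_1+B_2$ has finitely many points of modulus at least $r$. This follows from the analytic Fredholm theorem.
- Let $X$ and $Y$ be convex subsets of Euclidean spaces, with $X$ compact. If $f(x,y)$ is continuous, concave in $x$ and convex in $y$, then $\max_x\inf_yf=\inf_y\max_xf$ (Sion, 1958).

**Lemma A.1** *For every $k\ge1$ and every closed subspace $W$ of finite codimension, there is a unit vector $u\in W$ such that $\|q(A_0)u\|\ge\kappa^k/2$ for all $q\in\mathcal P_k$.*

**Proof** Let $P_W$ be the orthogonal projection on $W$. We first claim that
$$\|q(A_0)P_W\|\ge\kappa^k\quad\text{for every such }W\text{ and every }q\in\mathcal P_k.\tag{A.5}$$
This is clear for $q=1$. Let $q$ be nonconstant, and suppose that $\|q(A_0)P_W\|<\beta^k$ with $0<\beta<\kappa$. The operator $q(A_0)(I-P_W)$ has finite rank, so $q(A_0)$ has finitely many spectral points of modulus at least $\beta^k$. By the spectral mapping theorem, $|q|\le\beta^k$ at all but finitely many points of $\sigma(A_0)$. Lemma 2.2 iii) gives $\kappa\le\beta$, a contradiction.

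Let $\Gamma(u)=(\langle A_0^iu,A_0^ju\rangle)_{0\le i,j\le k}$. Identifying a polynomial with its coefficient vector, we have $q'\Gamma(u)q=\|q(A_0)u\|^2$. Let $\mathcal G_W$ be the closure of $\{\Gamma(u):u\in W,\ \|u\|=1\}$. Let $\mathcal G$ be the intersection of these compact sets over all $W$.

Fix $q\in\mathcal P_k$. By (A.5), the compact sets $\{\Gamma\in\mathcal G_W:q'\Gamma q\ge\kappa^{2k}\}$ are nonempty. They have the finite intersection property, because finite intersections of the subspaces $W$ have finite codimension. Hence $\max_{\Gamma\in\mathcal G}q'\Gamma q\ge\kappa^{2k}$.

The set $\mathcal G$ is convex. To see this, take $\Gamma_1,\Gamma_2\in\mathcal G$, $s\in[0,1]$ and any $W$. Choose a unit vector $u_1\in W$ with $\Gamma(u_1)$ close to $\Gamma_1$. Then choose a unit vector $u_2\in W$ with $K_k(u_2)\perp K_k(u_1)$ and $\Gamma(u_2)$ close to $\Gamma_2$. The unit vector $u=\sqrt s\,u_1+\sqrt{1-s}\,u_2$ lies in $W$, and $\Gamma(u)=s\Gamma(u_1)+(1-s)\Gamma(u_2)$.

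The minimax theorem now gives a single $\Gamma\in\mathcal G$ with $q'\Gamma q\ge\kappa^{2k}$ for all $q\in\mathcal P_k$. This matrix is positive definite. Indeed, every nonzero real polynomial of degree at most $k$ can be written $f=\alpha(1-z)^jq$ with $\alpha\ne0$ and $q\in\mathcal P_k$. For all $u$,
$$\|f(A_0)u\|\ge|\alpha|\,\|(I-A_0)^{-1}\|^{-j}\,\|q(A_0)u\|,$$
and passing to the limit gives $f'\Gamma f>0$. Since $\Gamma\in\mathcal G_W$, some unit vector $u\in W$ therefore has $\Gamma(u)-\Gamma/4$ positive semidefinite. This vector has the required property. ■

Now let $k(T)$ be integers with $1\le k(T)-p(T)\to\infty$. Let $(\alpha_k)_{k\ge1}$ be a nonzero, square-summable sequence of nonnegative numbers. We construct $U$ and $\theta^0$ such that, almost surely for all large $T$,
$$\|\tilde\theta_T-\theta^0\|\ge\frac{\alpha_{k(T)}\,\kappa^{k(T)}}{2\|I-A_0\|}.\tag{A.6}$$

*Scheduling the runs.* For each $T$, choose a finite set $\Omega_T$ of values of $(\xi_1,\dots,\xi_T,\text{seed})$ with probability at least $1-T^{-2}$. A *run* is a pair $(T,\omega)$ with $\omega\in\Omega_T$.

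Pad each run to exactly $p(T)$ queries, and count its output as one more query. Assign these queries, in order, to the stages $k(T)-p(T),\dots,k(T)$. Since $k(T)-p(T)\to\infty$, stage $k$ receives a finite number $N_k$ of queries. This number does not depend on the model.

*Choice of the right-hand side.* Let $(v_k)$ be an orthonormal basis of $\mathbb H$. Starting from $L_0=\{0\}$, choose finite-dimensional spaces with
$$L_k\supset L_{k-1}+A_0L_{k-1}+\mathbb Rv_k,\qquad\dim L_k\ge2\dim L_{k-1}+k+N_k+1.$$
By Lemma A.1, choose successively unit vectors $u_k$ such that $\|q(A_0)u_k\|\ge\kappa^k/2$ for all $q\in\mathcal P_k$, and
$$K_k(u_k)\perp L_{k+1},\qquad K_k(u_k)\perp K_k(u_j)\quad(j<k).$$
The $u_k$ are orthonormal, so $b=\sum_k\alpha_ku_k$ is well defined. For $q\in\mathcal P_k$, the vector $q(A_0)u_k$ is orthogonal to $L_{k+1}$ and to $q(A_0)u_j$ for every $j\ne k$. For $j>k$ this follows from the condition imposed on $u_j$. Hence
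$$\operatorname{dist}(q(A_0)b,\,L_{k+1})\ge\alpha_k\kappa^k/2,\qquad q\in\mathcal P_k.\tag{A.7}$$

*Choice of the rotation.* For $k\ge1$, put
$$D_k=L_{k-1}+A_0L_{k-1}+K_{k-1}(b),\qquad E_k=L_k+K_{k-1}(b).$$
Then $D_k\subset E_k$, $E_k+A_0E_k=D_{k+1}$ and $\dim E_k\ge\dim D_k+N_k+1$.

We shall take $\theta^0=U(I-A_0)^{-1}b$, so that $Y_t=Ub+\xi_t$. Define $U$ as the identity on $D_1=\mathbb Rb$. This fixes the data of every run.

Suppose that $U$ is defined and isometric on $D_k$, and that all queries of earlier stages lie in $UE_{k-1}$. Their answers $UA_0U^{-1}x$ are already determined, because $A_0E_{k-1}\subset D_k$. So the queries of stage $k$ are determined as well. The dimension inequality lets us extend $U$ isometrically to $E_k$ in such a way that $UE_k$ contains these queries and $v_k$. Extend it further to $D_{k+1}$ in any isometric way.

The resulting isometry has dense domain and dense range, so it extends to an orthogonal operator. In the model it defines, every run makes exactly the queries used in the construction.

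*The error.* Consider a run at sample size $T$, and put $k=k(T)$. Its output is $Ux$ with $x=l+f(A_0)b$, where $l\in L_k$ and $\deg f\le k-1$. The polynomial $q=1-(1-z)f$ lies in $\mathcal P_k$, and $(I-A_0)l\in L_{k+1}$. By (A.7),
$$\|I-A_0\|\,\|\tilde\theta_T-\theta^0\|\ge\|b-(I-A_0)x\|=\|q(A_0)b-(I-A_0)l\|\ge\alpha_k\kappa^k/2.$$
The Borel–Cantelli lemma gives (A.6).

For i), take $k(T)=p(T)+\lceil\sqrt{\log(T+1)}\rceil$ and $\alpha_k=1/k$. Eventually $k(T)\le c\log T$ for some $0<c<c^*(A_0)$. The right-hand side of (A.6) is then at least a constant times $T^{-c\log(1/\kappa)}/\log T$, and $c\log(1/\kappa)<1/2$.

For ii), choose $1=T_1<T_2<\cdots$ such that $\delta_T\le i^{-2}$ for $T\ge T_i$ and $i\ge2$. Choose strictly increasing integers $k_i\ge i+\max_{T<T_{i+1}}p(T)$. Put $k(T)=k_i$ for $T_i\le T<T_{i+1}$. Let $\alpha_{k_i}=1/i$, and let all other $\alpha_k$ be zero. On this range of $T$, with $i$ large, (A.6) gives
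$$\|\tilde\theta_T-\theta^0\|/\delta_T\ge i/(2\|I-A_0\|),$$
which tends to infinity. ■

### Proof of Proposition 5.2

*A random family of models.* Fix a $C^1$ function $g:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$, vanishes outside $(-1,1)$, and has $|g'|\le4$. Let $\eta_j\in(0,1/8]$, $j\ge0$, be a nonincreasing sequence tending to zero, to be chosen below. Let $\zeta_1,\zeta_2,\dots$ be independent fair signs. Starting from $\mu_0=0$ and $r_0=1$, put
$$\mu_{j+1}=\mu_j+\zeta_{j+1}\eta_jr_j,\qquad r_{j+1}=\eta_jr_j/2,\qquad I_j=[\mu_j-r_j,\ \mu_j+r_j].$$
The two possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. Define
$$\theta^0=\lim_j\mu_j,\qquad\lambda(x)=\sum_{j\ge0}(\mu_{j+1}-\mu_j)\,g\big((x-\mu_j)/r_j\big).$$

The derivative of the $j$th term is bounded by $4\eta_j$ and vanishes outside $I_j\setminus I_{j+1}$. These sets are disjoint, so the differentiated series converges uniformly. Thus $\lambda$ is $C^1$, with $|\lambda'|\le1/2$ and $|\lambda|<1$.

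The sum telescopes at $\theta^0$, giving $\lambda(\theta^0)=\theta^0$. Hence $Y_t=\xi_t$ and $F=\lambda$. The score is $\bar Y_T+\lambda(\theta^1)-\theta$, so Assumption 2.3 holds. The data are independent of the signs.

*What the queries reveal.* Count the output as a last query. At each query $x$, disclose further signs one at a time until $x\notin I_N$, where $N$ is the total number disclosed so far. At that moment the terms with $j\ge N$ vanish at $x$, so the disclosed signs determine $\lambda(x)$.

While $x\in I_N$, the next sign excludes $x$ from $I_{N+1}$ with conditional probability at least $1/2$. Each query therefore discloses at most two signs on average, and the final count satisfies $EN_T\le2(p(T)+1)$.

The output lies outside $I_{N_T}$, while $\theta^0$ lies in its middle half. So $|\tilde\theta_T-\theta^0|\ge r_{N_T}/2$. Choose positive integers $n_T=o(\log T)$ with $n_T/(p(T)+1)\to\infty$. Markov's inequality gives
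$$\mathbb P\big(|\tilde\theta_T-\theta^0|<r_{n_T}/2\big)\to0,\tag{A.8}$$
where the probability is over signs, data and seed.

*Choice of the scales.* Put $a_j=\inf\{(\log T)/n_T:\ n_T\ge j\}$. This sequence is nondecreasing and tends to infinity. Take $\eta_j=e^{-\sqrt{a_j}}/8$. Since $a_{n_T}\le(\log T)/n_T$,
$$\log(1/r_{n_T})\le n_T\log(2/\eta_{n_T})\le n_T\log16+\sqrt{n_T\log T}=o(\log T).$$
So $T^\gamma r_{n_T}\to\infty$ for every $\gamma>0$.

Take a subsequence along which the probabilities in (A.8) are summable. By Fubini's theorem, for almost every sign sequence the corresponding conditional probabilities tend to zero along this subsequence. Any such sign sequence gives the required model. ■

### Proof of Proposition 6.1

We argue on the almost sure event of Assumption 6.1. Uniform convergence of $F_t$ and uniform continuity of $F$ show, by induction on $n$, that $\hat\theta_{t+n}-F^n(\hat\theta_t)\to0$ as $t\to\infty$. Hence
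$$\limsup_t\|\hat\theta_t-\theta^0\|\le\sup_\Theta\|F^n-\theta^0\|$$
for every $n$. This proves consistency.

Since $\rho(A)<1$, we may use an equivalent norm in which $\|A\|<\beta$ for some $\beta<1$. Put $d_t=t^\nu(\hat\theta_{t+1}-\theta_t^*)$. By (6.2),
$$t^\nu(\hat\theta_t-\theta_t^*)=\Big(\frac t{t-1}\Big)^\nu d_{t-1}-\psi_t+o(h_t).$$
Applying (6.1) with $x_t=\hat\theta_t$ gives
$$d_t=A(d_{t-1}-\psi_t)+o\big(\|d_{t-1}\|+1+\|\psi_t\|+h_t\big).$$

The process $S_t=-\sum_{j\ge0}A^{j+1}\psi_{t-j}$ is stationary and integrable, and it satisfies $S_t=A(S_{t-1}-\psi_t)$. Put $\Delta_t=\|d_t-S_t\|$ and $g_t=1+\|\psi_t\|+h_t+\|S_{t-1}\|$. For every $\eta>0$ there is an almost surely finite $t_0$ such that $\Delta_t\le\beta\Delta_{t-1}+\eta g_t$ for $t>t_0$. Therefore, for $T>t_0$,
$$\Delta_T\le\beta^{T-t_0}\Delta_{t_0}+\eta\sum_{j\ge0}\beta^jg_{T-j}.$$
The first term tends to zero almost surely. The second has expectation $\eta\,Eg_0/(1-\beta)$ for every $T$. As $\eta$ is arbitrary, $\Delta_T\to0$ in probability. ■

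### Proof of Corollary 6.2

Averages of a stationary ergodic sequence of continuous functions on a compact set, with an integrable envelope, converge uniformly almost surely. The convergences in Assumption 2.3 i) and ii) are therefore almost sure, after shrinking the neighborhood if necessary. The ergodic theorem and Assumption 2.3 iii) also give $M_t(\theta^0)\to0$ almost surely.

The proof of Lemma 2.1 now applies path by path. It gives $\sup_\Theta\|F_t-F\|\to0$, $\theta_t^*\to\theta^0$, and $M_t(\theta_t^*)=0$ for large $t$. Equation (A.2) gives (6.1) with $\nu=1$.

Because $M_{t-1}(\theta_{t-1}^*)=0$, we have $tM_t(\theta_{t-1}^*)=\varphi(w_t,\theta_{t-1}^*)$. The second identity in (A.1), applied at $\theta_{t-1}^*$, yields
$$t(\theta_t^*-\theta_{t-1}^*)=G_t^{-1}\varphi(w_t,\theta_{t-1}^*)=(\Sigma-H)^{-1}\varphi(w_t,\theta^0)+o(h(w_t)).$$
The last equality uses $G_t\to\Sigma-H$, $\theta_{t-1}^*\to\theta^0$ and the envelope for $\varphi$ and its derivative. Thus (6.2) holds with $\psi_t=(\Sigma-H)^{-1}\varphi(w_t,\theta^0)$ and $h_t=h(w_t)$.

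Proposition 6.1 and stationarity give the second limit in the corollary. In particular $\hat\theta_{T+1}-\theta_T^*=O_p(1/T)$, and the first limit follows from (2.2). ■
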